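# Exact Rates for a Theoretical Limitation of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn's lemma implies that a transformer's cross-entropy on PARITY approaches that of random guessing as strings get longer. We determine how fast. On random strings of length $n$, the lemma permits a gain of $O(1/n)$ bits over guessing, and the construction of Chiang and Cholak gains $\Theta(1/n^2)$ bits. First, we show that the optimum over all transformers with bounded positional encodings, of any fixed depth and width, is $\Theta(n^{-3/2})$. The proof is a second-order version of Hahn's lemma. Second, we show that every regular language has one of three optimal rates: $1/n$, like FIRST; $n^{-3/2}$, like PARITY; or at most $\exp(-n^{\Omega(1)})$. Third, we determine when scaling attention logits by $\log n$ helps. It gives a constant gain on every language of the first kind, and leaves the other two bounds unchanged up to logarithmic factors.

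## 1 Introduction

A transformer can classify every string correctly and still have almost the cross-entropy of a coin toss. Hahn (2020) showed that one input symbol has an effect of only $O(1/n)$ on the output, where $n$ is the string length. Chiang and Cholak (2022) studied this limitation using the first two of the following languages over $\{0,1\}$. We add the third.

$$
\begin{aligned}
\textsf{FIRST}&=\{w \mid w_1=1\}\\
\textsf{PARITY}&=\{w \mid \textstyle\sum_i w_i \text{ is odd}\}\\
\textsf{PAIRS}&=\{w \mid \textstyle\sum_i w_iw_{i+1} \text{ is odd}\}.
\end{aligned}
$$

They constructed transformers that recognize FIRST and PARITY, and measured their cross-entropy on random strings. In both cases it tends to 1 bit. They overcame this by using layer normalization with $\epsilon=0$ or, for FIRST, by multiplying attention logits by $\log n$.

Here, we ask how much better any transformer could do while Hahn's lemma is in force. Call the number of bits saved over the best input-independent guess the *advantage*. For FIRST, the lemma and the construction agree on an advantage of order $1/n$. For PARITY, the lemma gives $O(1/n)$ and the construction gives $\Theta(1/n^2)$.

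First, we show that neither of these is the optimum. A two-layer transformer can recognize PARITY with advantage $\Omega(n^{-3/2})$ (§3), and no transformer does better (§4). The latter cannot follow from a bound on the effect of single symbols, because a logit of $\pm1/n$ with the correct sign satisfies Hahn's bound. Instead, we prove that the *signed* effects of the $n$ symbols nearly cancel. Hahn's lemma bounds their sum by $O(1)$, and we show that its expected absolute value is $O(n^{-1/2})$.

Second, we show that the three languages above represent all regular languages (§5). No other rate occurs (Table 1).

Third, we carry out the same classification for log-length scaled attention (§6). This remedy yields a constant advantage on exactly the languages of the first kind.

| Kind of regular language | Example | Standard attention | Scaled attention |
|---|---|---|---|
| end-correlated | FIRST | $n^{-1}$ | $1$ |
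| product-correlated, not end-correlated | PARITY | $n^{-3/2}$ | $n^{-3/2}(\log n)^{O(1)}$ |
| not product-correlated | PAIRS | $\exp(-n^{\Omega(1)})$ | $\exp(-n^{\Omega(1)})$ |

*Table 1: Order of the largest possible advantage. The first two rows are attained, apart from the logarithmic factor. The last row is an upper bound.*

## 2 Background

### 2.1 Notation

We write $\mathbb I[\phi]$ for the indicator of $\phi$, and $\mathsf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Logarithms are natural. The alphabet $\Sigma$ is finite. Unless stated otherwise, expectations are over a uniformly random $w\in\Sigma^n$. Implicit constants may depend on the transformer and the language, but not on $n$.

### 2.2 Transformers

We use the encoders of Chiang and Cholak (2022). Position $0$ holds $w_0=\mathrm{CLS}$, so there are $N=n+1$ positions. Position $i$ starts with the vector $\mathrm{WE}(w_i)+\mathrm{PE}(i,n)\in\mathbb R^d$. The positional encoding PE is any function that is bounded uniformly in $i$ and $n$.

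Each of the $L$ layers maps the vectors $z_i$ to

$$
c_i=\mathrm{LN}\Big(z_i+\sum_{\text{heads}}\frac{\sum_{j=0}^n \exp(\beta\, q_i\cdot k_j)\,v_j}{\sum_{j=0}^n \exp(\beta\, q_i\cdot k_j)}\Big),\qquad
z_i'=\mathrm{LN}\big(c_i+W_2\max(0,W_1c_i+b_1)+b_2\big).
$$

In each head, $q_i,k_i,v_i\in\mathbb R^d$ are linear functions of $z_i$. A *standard* transformer has $\beta=1$, and a *scaled* transformer has $\beta=\log N$.

The function LN is either the identity or layer normalization with $\epsilon>0$. In both cases its first and second derivatives are bounded. Our constructions use the identity, and our impossibility results cover both choices.

The *logit* $s(w)$ is an affine function of the final vector at CLS, and the predicted probability of acceptance is $1/(1+e^{-s(w)})$. The weights do not depend on $n$. Attention takes convex combinations, so all activations are bounded independently of $n$.

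### 2.3 Advantage

For a language $\mathcal L$, let $f(w)=\mathbb I[w\in\mathcal L]$ and $p_n=\mathbb E f$. The best prediction that ignores $w$ has cross-entropy $H(p_n)$, the binary entropy. The *advantage* $\mathrm{Adv}_n$ of a transformer is $H(p_n)$ minus its expected cross-entropy, in bits. We write $\mathrm{Cov}(f,g)=\mathbb E[(f-p_n)g]$.

**Lemma 1.** *We have $\mathrm{Adv}_n\log 2\le \mathrm{Cov}(f,s)$. If $s=\log\frac{p_n}{1-p_n}+g$, then $\mathrm{Adv}_n\log2\ge \mathrm{Cov}(f,g)-\frac18\mathbb E g^2$.*

*Proof.* The loss in nats is $\psi(s)-fs$, where $\psi(s)=\log(1+e^s)$. By Jensen's inequality, its mean is at least
$$\psi(\mathbb Es)-p_n\mathbb Es-\mathrm{Cov}(f,s)\ \ge\ H(p_n)\log 2-\mathrm{Cov}(f,s).$$
For the second claim, expand $\psi$ around $\log\frac{p_n}{1-p_n}$, where $\psi'=p_n$, and use $\psi''\le\frac14$. ∎

### 2.4 Three kinds of languages

A *product function* has the form $u(w)=\prod_{i=1}^n u_i(w_i)$, where $u_i\colon\Sigma\to\mathbb C$ and $|u_i|\le1$. Let $\kappa_n$ be the maximum of $|\mathrm{Cov}(f,u)|$ over product functions.

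- $\mathcal L$ is *end-correlated* if there are strings $x,y$ such that $\mathrm{Cov}(f,\mathbb I[w\in x\Sigma^*y])$ does not tend to $0$.
- $\mathcal L$ is *product-correlated* if $\kappa_n$ does not tend to $0$.

The first property implies the second, because $\mathbb I[w\in x\Sigma^*y]$ is a product function.

FIRST is end-correlated. PARITY is not, but it is product-correlated, via $u_i(a)=(-1)^a$.

PAIRS is neither. Let $x$ and $y$ list the symbols at odd and even positions. Then $\sum_i w_iw_{i+1}=x^\top Ay$, where $A$ is injective over $\mathbb F_2$. A product function factors as $u(x)u'(y)$, and Cauchy–Schwarz over $x$ gives
$$\big|\mathbb E\,(-1)^{x^\top Ay}u(x)u'(y)\big|^2\le\Pr_{y,y'}[Ay=Ay']=2^{-\lfloor n/2\rfloor}.$$

**Theorem.** *For every regular language, the advantage of every transformer is at most of the order given in Table 1. For every language in the first two rows, a two-layer, one-head transformer attains that order, without the logarithmic factor, for infinitely many $n$.*

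The restriction to infinitely many $n$ is necessary, since a regular language may, for example, have no strings of odd length. The theorem follows from Propositions 2 and 5–7.

## 3 Constructions

### 3.1 Detecting one value of a sum

All our constructions use the hat function $\Lambda(t)=\max(0,1-|t|)$, which also appears in Chiang and Cholak's transformer for PARITY.

**Lemma 2.** *Fix $R>0$. For each $n$, choose functions $t_i\colon\Sigma\to[0,R]$, a sign, and numbers $b=O(n)$ and $s_0=O(1)$. Let $S(w)=\sum_{i=1}^n t_i(w_i)$. There is a two-layer, one-head transformer, standard or scaled, whose logit is*
$$s=s_0\pm\frac{\Lambda(S-b)}{N}.$$

*Proof.* The word embeddings are one-hot, and the positional encoding supplies the numbers $t_i(a)$, $b/N$ and $s_0$. The first self-attention sublayer has zero values. The first feedforward sublayer computes
$$\sum_{a\in\Sigma}\max\big(0,\ t_i(a)-R+R\,\mathbb I[w_i=a]\big),$$
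which is $t_i(w_i)$ for $i\geq 1$ and $0$ at CLS. The second self-attention sublayer attends uniformly and obtains $S/N$.

Let $t=(S-b)/N$. The second feedforward sublayer computes two copies of
$$\max(0,t+\eta)-2\max(0,t)+\max(0,t-\eta),$$
each with its own $\eta$ read from the positional encoding. This expression is $\Lambda(S-b)/N$ if $\eta=1/N$, and $0$ if $\eta=0$. The output layer adds $s_0$ to the difference of the two copies. The two values of $\eta$ select the sign. ∎

### 3.2 Transformer for PARITY

**Proposition 1.** *There is a two-layer standard transformer that recognizes* PARITY *at all lengths and has advantage $\Omega(n^{-3/2})$.*

*Proof.* Chiang and Cholak (2022, §3.2 and Appendix A) give a two-layer transformer without layer normalization, with bounded positional encodings, whose logit $s_1$ always has the correct sign and has magnitude $\Theta(n^{-2})$.

Let $S$ be the number of 1s, and let $b$ be a positive odd integer with $|b-n/2|\le1$. Run their transformer and that of Lemma 2 in disjoint dimensions, and add the logits to get $s=s_1+\mathbb I[S=b]/N$. The new term is nonzero only on strings in PARITY, so the sign is still correct. Hence
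$$\mathrm{Cov}(f,s)=\tfrac12\mathbb E|s|\ge\frac{\Pr[S=b]}{2N}=\Omega(n^{-3/2}).$$
Since $\mathbb Es^2=O(n^{-2})$, Lemma 1 gives the claim. ∎

### 3.3 Transformers for correlated languages

**Proposition 2.** *For each of the following, there is a two-layer, one-head transformer with the stated advantage for infinitely many $n$.*

1. *If $\mathcal L$ is end-correlated: $\Omega(1/n)$ with standard attention, and $\Omega(1)$ with scaled attention.*
2. *If $\mathcal L$ is product-correlated: $\Omega(n^{-3/2})$ with either kind of attention.*

*Proof.* Consider only the lengths at which the relevant covariance is at least some fixed $c>0$ in absolute value. At these lengths $2p_n(1-p_n)=\mathbb E|f-p_n|\ge c$, so $s_0=\log\frac{p_n}{1-p_n}$ is bounded. In each case we choose the sign in Lemma 2 to make the covariance positive, and then apply Lemma 1.

(1) Let $b=|x|+|y|$, and let $S$ count the positions among the first $|x|$ and last $|y|$ at which $w$ agrees with $x$ and $y$. Then $\Lambda(S-b)=\mathbb I[w\in x\Sigma^*y]$. The advantage, in nats, is at least $c/N-1/(8N^2)$.

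With scaled attention, give these $b$ positions the attention logit $2\log N$, and all others $0$. The head now returns $S/b+O(1/n)$. A hat of constant width and height $c$ produces $s=s_0\pm c\,\mathbb I[S=b]+O(1/n)$. The advantage, in nats, is at least $c^2-c^2/8-O(1/n)$.

(2) The quantity $|\mathrm{Cov}(f,u)|$ is convex in each number $u_i(a)$. So we may assume $u_i(a)=\mathsf e(\theta_i(a))$ with $\theta_i(a)\in[0,1)$. Let $R=8\pi/c$ and $t_i=R\theta_i$, so that $u=\mathsf e(S/R)$. The functions $\Lambda(S-b)$ for $b\in\mathbb Z$ are nonnegative and sum to $1$, and so
$$\Big|u-\sum_{b\in\mathbb Z}\mathsf e(b/R)\,\Lambda(S-b)\Big|\le\frac{2\pi}R=\frac c4 .$$

Since $\mathrm{Var}\,S\le R^2n/4$, Chebyshev's inequality gives $\Pr[|S-\mathbb ES|>R\sqrt{n/c}]\le c/4$. Therefore the $O(\sqrt n)$ integers $b$ within $R\sqrt{n/c}+1$ of $\mathbb ES$ satisfy
$$\sum_b\big|\mathrm{Cov}(f,\Lambda(S-b))\big|\ge c/2 .$$
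One of them contributes $\Omega(n^{-1/2})$. Using it in Lemma 2 gives advantage $\Omega(n^{-3/2})-O(n^{-2})$. ∎

## 4 A Second-Order Version of Hahn's Lemma

### 4.1 Tame functions

For use in §5, we allow the input to vary in blocks. Fix a constant $\lambda$. A *block distribution* on $\Sigma^n$ has $m\ge1$ disjoint blocks of at most $\lambda$ positions each. The contents of different blocks are independent, and every position outside the blocks holds a fixed symbol. In this section, expectations are over such a distribution, and functions are considered on its support.

Let $\mathbb E_j$ average over block $j$, keeping everything else fixed. The *Laplacian* is
$$\Delta g=\sum_{j=1}^m(g-\mathbb E_jg).$$
This operator is self-adjoint, and $\mathbb E\Delta g=0$.

For $K\ge2$, call a real function $g$ *$K$-tame* if

- (T1) $|g|\le K$;
- (T2) changing one block changes $g$ by at most $K/n$;
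- (T3) $\mathbb E|\Delta g|\le K\sqrt m/n$.

A vector is tame if its coordinates are. Property (T2) is the conclusion of Hahn's lemma. On its own it gives only $|\Delta g|\le Km/n$.

**Lemma 3.** *Each of the following functions is $K^{O(1)}$-tame.*

(a) *$\phi(g)$, where $g$ is a $K$-tame vector of constant dimension, and $\phi$ and its first and second derivatives are continuous and bounded by $K$ on a convex set containing the range of $g$.*

(b) *$\max(0,g)$, where $g$ is $K$-tame.*

(c) *$\bar g(w)=\sum_{i=0}^n\omega_i\,g_{i,w_i}(w)$, where every $g_{i,a}$ is $K$-tame, and the constants $\omega_i\ge0$ satisfy $\sum_i\omega_i\le K$, with $\omega_i\le K/n$ whenever $i$ lies in a block.*

*Proof.* (a) Properties (T1) and (T2) are immediate. By Taylor's theorem and (T2),
$$\phi(g)-\mathbb E_j\phi(g)=\nabla\phi(g)\cdot(g-\mathbb E_jg)+O(K^3/n^2).$$
Sum over $j$, and use $m/n^2\le\sqrt m/n$.

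(b) Again (T1) and (T2) are immediate. Write $g_+=\max(0,g)$. For all $w$ and $w'$,
$$g_+(w)-g_+(w')\le\mathbb I[g(w)>0]\,\big(g(w)-g(w')\big).$$
Averaging and summing over blocks gives $\Delta g_+\le\mathbb I[g>0]\,\Delta g\le|\Delta g|$. But $\Delta g_+$ has mean zero, so its positive and negative parts have the same mean. Thus $\mathbb E|\Delta g_+|\le2\,\mathbb E|\Delta g|$.

(c) We have $|\bar g|\le K^2$. Changing one block changes $\bar g$ by at most $K^2/n+2\lambda K^2/n$.

For (T3), let $y_{i,a}=\mathbb I[w_i=a]$, so that $\bar g=\sum_{i,a}\omega_iy_{i,a}g_{i,a}$. If $y$ is constant, then $\Delta(yg)=y\Delta g$. If $y$ depends only on block $j$, then
$$\Delta(yg)=y\,\Delta g+(y-\mathbb Ey)\,\mathbb E_jg-\mathbb E_j\big[y\,(g-\mathbb E_jg)\big].$$
In our case the last term is at most $K/n$ in absolute value. Therefore
$$\Delta\bar g=\sum_{i,a}\omega_iy_{i,a}\Delta g_{i,a}+\sum_{j=1}^mX_j+O(K^2m/n^2),$$
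where
$$X_j=\sum_{i\in\text{block }j}\ \sum_a\omega_i\,(y_{i,a}-\mathbb Ey_{i,a})\,\mathbb E_jg_{i,a}.$$
The first sum has expected absolute value $O(K^2\sqrt m/n)$, by (T3) for the $g_{i,a}$.

For the second sum, note that $\mathbb E_jX_j=0$ and $|X_j|=O(K^2/n)$. For $k\ne j$, property (T2) gives $|X_j-\mathbb E_kX_j|=O(K^2/n^2)$. Since $\mathbb E_jX_j=\mathbb E_kX_k=0$,
$$\mathbb E[X_jX_k]=\mathbb E\big[(X_j-\mathbb E_kX_j)(X_k-\mathbb E_jX_k)\big]=O(K^4/n^4).$$
Hence $\mathbb E(\sum_jX_j)^2=O(K^4m/n^2)$, and so $\mathbb E|\sum_jX_j|=O(K^2\sqrt m/n)$. ∎

### 4.2 Transformers are tame

**Proposition 3.** *The logit of a standard transformer is $O(1)$-tame, uniformly over all $n$ and all block distributions.*

The activation at position $i$ is usually not tame, because it depends strongly on $w_i$. We separate out this dependence. Given $w$, the *probe* $(i,a)$ is the vector that starts as $\mathrm{WE}(a)+\mathrm{PE}(i,n)$ and passes through the layers in the usual way, always attending to the keys and values of the actual run on $w$. Nothing attends to it. The actual activation at position $i$ equals the probe $(i,w_i)$.

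*Proof.* We show by induction on layers that all probes are $O(1)$-tame. Initially they are constants.

Fix a head and a probe with query $q$. Let $k_{j,b}$ and $v_{j,b}$ be the key and value computed from the probe $(j,b)$. The head's output is the quotient of
$$\sum_j\tfrac1N\exp(q\cdot k_{j,w_j})\,v_{j,w_j}\qquad\text{by}\qquad\sum_j\tfrac1N\exp(q\cdot k_{j,w_j}).$$
Both sums are tame by Lemma 3(a) and (c). The denominator is bounded below by a positive constant, so the quotient is tame by (a).

Residual connections, affine maps and LN are covered by (a), and ReLU is covered by (b). Finally, the logit is an affine function of the probe $(0,\mathrm{CLS})$. ∎

The same proof applies to smooth activation functions such as GELU, using (a) in place of (b).

### 4.3 The rate for PARITY

**Lemma 4.** *If $g$ is $K$-tame, $|h|\le1$, and $\mathbb E_jh=0$ for every block $j$, then $|\mathbb E[hg]|\le K/(n\sqrt m)$.*

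*Proof.* We have $\Delta h=mh$. So $m\,|\mathbb E[hg]|=|\mathbb E[h\,\Delta g]|\le K\sqrt m/n$. ∎

This settles PARITY, along with every parity between it and FIRST.

**Proposition 4.** *Let $1\le m(n)\le n$. The optimal advantage of a standard transformer for the parity of the first $m$ symbols is $\Theta(1/(n\sqrt m))$. In particular, the optimal cross-entropy on* PARITY *is $1-\Theta(n^{-3/2})$ bits.*

*Proof.* For the upper bound on advantage, condition on the last $n-m$ symbols and make each remaining position a block. Apply Proposition 3, Lemma 4 with $h=f-\frac12$, and Lemma 1.

For the construction, let $S$ count the 1s among the first $m$ symbols, and let $b$ be a positive odd integer with $|b-m/2|\le1$. By Lemmas 1 and 2, the logit $\mathbb I[S=b]/N$ has advantage $\Omega(\Pr[S=b]/N)=\Omega(1/(n\sqrt m))$. ∎

## 5 Regular Languages

We now split an arbitrary regular language into a part that behaves like FIRST and a part that behaves like PARITY.

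### 5.1 Free blocks

Let $\mu\colon\Sigma^*\to M$ be a morphism to a finite monoid with $\mathcal L=\mu^{-1}(F)$. We use two standard facts about finite semigroups (Pin, 1986).

First, every element has an idempotent power. Applied to the subset $\mu(\Sigma)$ under setwise multiplication, this gives $\lambda\ge1$ with $\mu(\Sigma^\lambda)=\mu(\Sigma^{2\lambda})$. So $\mathcal S=\mu(\Sigma^\lambda)$ is a semigroup.

Second, every finite semigroup $\mathcal S$ has an idempotent $\iota$, in its minimal ideal, such that $G=\iota\mathcal S\iota$ is a group with identity $\iota$.

Choose a set $B\subseteq\Sigma^\lambda$ that $\mu$ maps bijectively onto $G$. Write $n=t\lambda+r$ with $0\le r<\lambda$, and cut $w$ into $t$ consecutive blocks of length $\lambda$ followed by a remainder. Call a block *free* if its content lies in $B$. Blocks are free independently, with probability $\tau=|B|/|\Sigma|^\lambda>0$.

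Suppose that $w$ has $m\ge1$ free blocks, with images $g_1,\dots,g_m$. Since $g_j=\iota g_j\iota$, we can write
$$\mu(w)=\alpha\;g_1c_1g_2\cdots c_{m-1}g_m\;\gamma,\qquad c_1,\dots,c_{m-1}\in G.$$
Here $\alpha$ is the image of everything before the first free block, and $\gamma$ is the image of everything after the last. When any one free block ranges over $B$, the product between $\alpha$ and $\gamma$ takes each value in $G$ exactly once. The average of $f$ over that block is therefore
$$\varphi(\alpha,\gamma)=\frac{|\{g\in G\mid\alpha g\gamma\in F\}|}{|G|}.$$

Define $\bar f(w)=\varphi(\alpha,\gamma)$, and set $\bar f(w)=f(w)$ if there is no free block. Let $h=f-\bar f$. Then $|h|\le1$, and

$$h\text{ averages to zero when any one free block ranges over }B. \tag{1}$$

In particular, $\mathbb Eh=0$.

**Lemma 5.** *If $\mathcal L$ is not end-correlated, there are constants $\varphi_0,\dots,\varphi_{\lambda-1}$ such that $\bar f=\varphi_{n\bmod\lambda}$ except with probability $e^{-\Omega(n)}$.*

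*Proof.* Let $z\in B$ have image $\iota$. Take any strings $x,y$ with $|x|\equiv0$ and $|y|\equiv r\pmod\lambda$, and let $n\equiv r\pmod\lambda$. Condition on $w\in xz\Sigma^*zy$. With probability tending to $1$, some block between the two copies of $z$ is free. So the conditional mean of $f$ tends to $\varphi(\mu(x),\mu(y))$.

Since $\mathcal L$ is not end-correlated, this conditional mean differs from $p_n$ by $o(1)$. Hence $\varphi(\mu(x),\mu(y))$ has a value $\varphi_r$ that does not depend on $x$ or $y$. Thus $\bar f=\varphi_r$ whenever $w$ has a free block, which fails with probability $(1-\tau)^t$. ∎

### 5.2 Languages like FIRST and PARITY

**Proposition 5.** *On a regular language, every standard transformer has advantage $O(1/n)$. If the language is not end-correlated, the advantage is $O(n^{-3/2})$.*

*Proof.* By Lemma 1, it suffices to bound $\mathrm{Cov}(f,s)=\mathbb E[hs]+\mathrm{Cov}(\bar f,s)$.

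For the first term, condition on which blocks are free and on all symbols outside the free blocks. This gives a block distribution. By a Chernoff bound, it has $m\ge\tau t/2$ blocks except with probability $e^{-\Omega(n)}$. By (1), Proposition 3 and Lemma 4,
$$|\mathbb E[hs]|=O(n^{-3/2}).$$

If $\mathcal L$ is not end-correlated, the second term is $e^{-\Omega(n)}$ by Lemma 5, and we are done.

In general, reveal $w$ from its two ends. For $0\le j\le\lceil t/2\rceil$, let $\bar f_j$ and $s_j$ be the conditional means of $\bar f$ and $s$ given the remainder, the first $j$ blocks and the last $j$ blocks. Let $\bar f_{-1}$ and $s_{-1}$ be the unconditional means.

Each step reveals at most $2\lambda$ symbols, so (T2) gives $|s_j-s_{j-1}|=O(1/n)$. The value of $\bar f$ is determined once a free block has appeared at each end. So for $j\geq 1$,
$$\mathbb E|\bar f_j-\bar f_{j-1}|\le\mathbb E|\bar f-\bar f_{j-1}|\le2(1-\tau)^{j-1}.$$
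Martingale differences at different steps are orthogonal, so
$$\mathrm{Cov}(\bar f,s)=\sum_{j\ge0}\mathbb E\big[(\bar f_j-\bar f_{j-1})(s_j-s_{j-1})\big]=O(1/n).\qquad∎$$

Regularity is needed here. For the language of strings with a majority of 1s, uniform attention gives advantage $\Theta(n^{-1/2})$.

### 5.3 Languages like PAIRS

**Proposition 6.** *On a regular language that is not product-correlated, every standard or scaled transformer of width $d$ has advantage at most $\exp(-\Omega(n^{1/(d+1)}))$.*

The proof has two steps. The first shows that $\kappa_n$ cannot tend to zero slowly.

**Lemma 6.** *If $\mathcal L$ is regular and $\kappa_n\to0$, then $\kappa_n=e^{-\Omega(n)}$.*

*Proof.* The language is not end-correlated, so Lemma 5 applies. Define $h^*(w)=f(w)-\varphi_{|w|\bmod\lambda}$. On $\Sigma^n$, it differs from $f-p_n$ by $e^{-\Omega(n)}$.

Let $V$ be the complex span of the functions $y\mapsto h^*(xy)$ for $x\in\Sigma^*$, with the supremum norm. The value $h^*(xy)$ depends only on the images of $x$ and $y$ and their lengths modulo $\lambda$. So finitely many $x$ suffice to span $V$, and finitely many $y$ suffice to compute the norm.

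For $u\colon\Sigma\to\mathbb C$ with $|u|\le1$, define
$$(A_ug)(y)=\frac1{|\Sigma|}\sum_{a\in\Sigma}u(a)\,g(ay).$$
This operator maps $V$ to itself and has norm at most $1$. For $g(y)=h^*(xy)$,
$$(A_{u_n}\cdots A_{u_1}g)(y)=\mathbb E\Big[h^*(xwy)\prod_iu_i(w_i)\Big].$$
Fixing a prefix and a suffix amounts to multiplying by a product function. So the right-hand side has absolute value at most $|\Sigma|^{|xy|}(\kappa_{n+|xy|}+o(1))$, which tends to zero uniformly in $u_1,\dots,u_n$.

Consequently, there is an $n_0$ such that every product of $n_0$ of these operators has norm at most $\frac12$. Taking $x$ and $y$ empty gives $|\mathbb E[h^*u]|\le2^{-\lfloor n/n_0\rfloor}$ for every product function $u$. ∎

The second step shows that a transformer is well approximated by product functions. Its proof is in Appendix A.

**Lemma 7.** *For every standard or scaled transformer of width $d$, there is a constant $C$ such that for all large $n$, all $D\ge\log n$ and all languages,*
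$$|\mathrm{Cov}(f,s)|\le e^{-D}+\exp(CD^{d+1})\,\kappa_n .$$

*Proof of Proposition 6.* Take $D=c\,n^{1/(d+1)}$. By Lemma 6, the second term in Lemma 7 is $e^{-\Omega(n)}$ if $c>0$ is small enough. Apply Lemma 1. ∎

## 6 Log-Length Scaled Attention

Scaled attention can concentrate on a single position, so Proposition 3 fails for it. However, bounded positional encodings leave many positions nearly indistinguishable, and it is enough to vary only those.

**Proposition 7.** *On a regular language that is not end-correlated, every scaled transformer has advantage at most $n^{-3/2}(\log n)^{O(1)}$.*

*Proof.* Call a quantity *moderate* if it is at most $(\log n)^{O(1)}$. Call an event *negligible* if its probability is at most $\exp(-n/(\log n)^{O(1)})$. By Lemmas 1 and 5, it suffices to bound $\mathbb E[hs]$.

*Choosing the blocks.* Fix $w$. Keys and values are bounded, so each attention output is an $O(\beta)$-Lipschitz function of its query. Hence a probe is an $O(\beta^L)$-Lipschitz function of its initial vector.

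Call positions $j$ and $j'$ *close* if their positional encodings are within $\rho$. We can choose $\rho$, with $1/\rho$ moderate, so that the following holds for every $w$, head, querying probe and symbol $b$:

$$\text{if }j,j'\text{ are close, then }|\beta\,q\cdot k_{j,b}-\beta\,q\cdot k_{j',b}|\le1. \tag{2}$$

Each of the $t$ blocks of §5.1 has a tuple of positional encodings, lying in a bounded subset of $\mathbb R^{d\lambda}$. Partition this set into a moderate number of cells of diameter at most $\rho$. Some cell contains $n/(\log n)^{O(1)}$ blocks. Split them into two halves, $J$ and $J'$.

Condition on which blocks are free and on all symbols outside the free blocks of $J$. Call the positions in those blocks *variable*, and all others *fixed*. By Chernoff bounds, outside a negligible event, $J$ has $m\ge n/(\log n)^{O(1)}$ free blocks, and every word of $B$ occurs at least $n/(\log n)^{O(1)}$ times in $J'$. In that case:

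$$\begin{gathered}\text{for each variable position }j\text{ and each symbol }b\text{ it can hold,}\\ \text{at least }n/(\log n)^{O(1)}\text{ fixed positions close to }j\text{ hold }b.\end{gathered} \tag{3}$$

We work with such a block distribution, and consider only probes $(j,b)$ for which $j$ can hold $b$.

*Tameness.* We claim that, outside a negligible event, all probes agree with $K$-tame functions, where $K$ is moderate. We argue by induction on layers. Only attention needs a new argument.

Fix a head and a querying probe. Let $x_{j,b}$ and $v_{j,b}$ be the scaled attention logits and the values computed from the tame versions of the probes. They are $K$-tame for some moderate $K$. Let $c_{j,b}=\mathbb Ex_{j,b}$. By (T2) and the bounded differences inequality (McDiarmid, 1989),
$$\Pr[|x_{j,b}-c_{j,b}|>1]\le2\exp(-2n/K^2).$$
There are $O(n^2)$ such events over all heads and pairs of probes, so we can add all of them to the negligible event. Evaluating (2) at any string outside that event shows that $|c_{j,b}-c_{j',b}|\le3$ whenever $j$ and $j'$ are close.

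Let $y_{j,b}$ be $x_{j,b}-c_{j,b}$ clipped to $[-1,1]$. It is tame by Lemma 3(a) and (b). Define
$$Z=\sum_{j\text{ fixed}}\exp c_{j,w_j},\qquad \omega_j=\max_b\frac{\exp c_{j,b}}Z .$$
By (3), $n\omega_j$ is moderate for every variable $j$. So $\sum_j\omega_j$ is moderate too. Lemma 3(c) now applies to both
$$\sum_j\frac{\exp c_{j,w_j}}Z\exp(y_{j,w_j})\,v_{j,w_j}\qquad\text{and}\qquad\sum_j\frac{\exp c_{j,w_j}}Z\exp(y_{j,w_j}).$$
The second sum is always at least $1/e$, so the quotient is tame with a moderate constant. Outside the negligible event, this quotient is the head's true output. This proves the claim.

*Conclusion.* The logit agrees with a $K$-tame function outside a negligible event, and both are at most moderate everywhere. By (1) and Lemma 4, the conditional value of $|\mathbb E[hs]|$ is at most $K/(n\sqrt m)+O(n^{-2})$. This is $n^{-3/2}(\log n)^{O(1)}$. Averaging over the conditioning completes the proof. ∎

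## 7 Related Work

The closest results are the $O(1/n)$ bound of Hahn (2020) and the constructions of Chiang and Cholak (2022). Hahn and Rofin (2024) and Kövér et al. (2026) refine Hahn's bound to account for layer normalization, and use it to study the geometry of parameter space. Those bounds control the effect of one symbol at a time, so they do not exclude an advantage of order $1/n$ on PARITY.

Kozachinskiy et al. (2026) and Hsu (2026) prove lower bounds for PARITY in one-layer transformers. Kozachinskiy et al. also give a four-layer construction whose positional encodings grow polynomially, which our assumptions exclude. Zhu and Chiang (2026) compare FIRST, PARITY and other tasks by the volume of their exact solutions in one-layer scaled transformers. Our bounds hold at every fixed depth and do not assume that the transformer classifies correctly.

Several of our tools come from elsewhere. The inequality in Lemma 3(b) is a discrete form of Kato's inequality (Kato, 1972; see also Brezis and Ponce, 2004). Probes reflect the view of attention as a map determined by the empirical distribution of tokens (Sander et al., 2022). The semigroup $\mathcal S$ is the stable semigroup familiar from the circuit complexity of regular languages (Barrington et al., 1992). Lemma 6 uses the submultiplicativity argument behind the joint spectral radius (Rota and Strang, 1960).

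Lemma 7 combines the polynomial approximation of attention (Alman and Song, 2023) with the discrepancy method from communication complexity. Communication arguments were applied to transformers by Sanford et al. (2023).

## 8 Conclusion

Hahn's lemma treats FIRST, PARITY and PAIRS alike, since all three have strings on which one symbol decides the answer. We have seen that their optimal cross-entropies approach 1 bit at three different rates, and that these rates account for every regular language. The known construction for PARITY can be improved by a factor of $\sqrt n$ and no more. Log-length scaling gives a constant advantage exactly when membership is correlated with a fixed prefix and suffix.

We have not determined the exact decay in the last row of Table 1, or whether the logarithmic factor in the second row is needed. We also leave open the classification for masked attention.

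## Appendix A: Approximation by Product Functions

Here we prove Lemma 7. We approximate all probes, layer by layer, using a small number of integer sums. Let $\delta=e^{-AD}$, where $A$ is a large constant chosen below.

**One layer.** Suppose that the approximate probes entering a layer are within $1$ of the true ones. Then their queries, keys and values are bounded by a constant, and their attention logits are $O(\log n)=O(D)$.

On this range, the Taylor polynomial of $\exp$ of some degree $P=O(AD)$ has error at most $\delta$. So a head's numerator and denominator, divided by $N$, are within $O(\delta)$ of the vector
$$\sum_{|\nu|\le P}\frac{(\beta q)^\nu}{\nu!}\cdot\frac1N\sum_{j=0}^n k_{j,w_j}^{\,\nu}\,(v_{j,w_j},\,1),$$
where $\nu$ ranges over multi-indices in $\mathbb N^d$.

Round every coordinate of every vector $k_{j,b}^{\,\nu}(v_{j,b},1)$ to a multiple of $\delta$. This adds an error of at most $\delta\exp(\beta\|q\|_1)=n^{O(1)}\delta$. The denominator, divided by $N$, is at least $n^{-O(1)}$. So for large $A$, the head's output has error $n^{O(1)}\delta$. We compute the rest of the layer exactly.

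**Total error.** On bounded inputs, an exact layer is $n^{O(1)}$-Lipschitz with respect to the largest change in any probe. The error after $L$ layers is therefore $n^{O(1)}\delta$, with an exponent that does not depend on $A$. Since $e^D\ge n$, we can fix $A$ so that the errors stay below $1$ and the approximate logit $\tilde s$ satisfies $|\tilde s-s|\le e^{-D}$.

**Transcripts.** After rounding, each coordinate of each inner sum is $\delta$ times an integer sum $\sum_jt_j(w_j)$ of absolute value $e^{O(D)}$. There are $O(D^d)$ such sums over all heads and layers. Call the list of their values the *transcript* of $w$. There are at most $\exp(O(D^{d+1}))$ transcripts.

The approximate probes depend on $w$ only through the sums computed so far. In particular, $\tilde s$ is a bounded function of the transcript, and the tables $t_j$ used in a layer are determined by the transcript of the earlier layers.

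Fix a transcript that occurs. This fixes all the tables. By induction on layers, a string has this transcript if and only if it satisfies every one of the corresponding equations $\sum_jt_j(w_j)=b$. The indicator of one equation is
$$\int_0^1\mathsf e(-\theta b)\prod_{j=0}^n\mathsf e\big(\theta\,t_j(w_j)\big)\,d\theta,$$
which is an average of product functions. Products of product functions are product functions, so the indicator of the whole transcript is also such an average. Its covariance with $f$ is therefore at most $\kappa_n$ in absolute value.

Summing over transcripts gives $|\mathrm{Cov}(f,\tilde s)|\le\exp(O(D^{d+1}))\,\kappa_n$. Together with $|\tilde s-s|\le e^{-D}$, this proves the lemma. ∎
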